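# Locality in constrained control of stochastic linear networks: a 1/r law for convex criteria and a maximal gap for joint chance constraints on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a centralized controller of a stochastic linear network can be matched when information travels only $r$ hops per sampling interval. The subsystems have mutually independent disturbances and references, and a structured stabilizing feedback is available. On every graph, each centralized controller with bounded variances is matched by one $r$-hop controller up to $O(1/r)$ in all local convex Lipschitz criteria, at every subsystem and time. These criteria include tracking bias, root-mean-square cost, conditional value-at-risk and mean-variance constraint tightenings. The constant depends only on the variance bound and on gains of the plant and the feedback loop, and the order $1/r$ is optimal. For joint chance constraints the analogous statement fails by the largest possible amount. For every $\delta>0$ and every sufficiently large $D$-regular expander with $M$ nodes, we construct a stable plant with Gaussian noise and polyhedral constraints whose local size is bounded independently of $M$. A centralized controller meets each constraint with probability at least $1-\delta$. Every controller with at most $\frac13\log_D M$ communication rounds per step meets them with average probability at most $\delta$.

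## I. Introduction

Stochastic Model Predictive Control (SMPC) replaces hard constraints by chance constraints, which have to hold with a prescribed probability. Most schemes enforce a convex sufficient condition, obtained from means and variances [2] or from the conditional value-at-risk (CVaR) [3]. For networks of coupled systems, the resulting optimization is split among agents that communicate with their neighbors [1], [4].

The tracking controller of Mark and Liu [1] has two limitations that are typical of this approach. Its guarantees refer to the exact solution of a network-wide problem, and no bound is given on the communication this takes. Its mean-variance tightening is also conservative: the example in [1] attains 81% constraint satisfaction where 70% is required. One would like to remove both, and obtain a controller that uses a bounded number of communication rounds and is almost as good as any centralized controller. We show that the communication can be bounded under convex criteria, and that in general it cannot be bounded under exact chance constraints.

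*Similar work:* For the unconstrained linear-quadratic regulator, the authors of [5] prove that $r$-hop feedback is exponentially close to optimal on graphs of subexponential growth. Related results appear in [6], [7]. These analyses rest on spatial decay of the optimal linear solution, and constraints are named as future work in [5, Remark 3.11]. Deterministic max-min linear programs admit local approximation schemes under a growth condition on the graph, but not in general [8]. The authors of [9] report that decentralized and full-information control problems on sparse graphs can have different limiting values. For discrete optimization on random graphs, constant-factor limits of local algorithms follow from the overlap gap method [10], [11].

*Contribution:* Theorem 1 localizes an arbitrary nonlinear centralized controller with bounded variances over an infinite horizon. It assumes independence between subsystems and a structured stabilizing feedback. It needs no growth or degree condition, no weak coupling and no constraint qualification. The proof applies smoothing and an accelerated gradient method [12], [13] in the space of causal policies, followed by a minimax argument and a tube controller [14].

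Theorem 2 separates centralized from local control under joint chance constraints on expanders, with probabilities $1-\delta$ against $\delta$. We use the interpolation argument of [11], an encoding of labels by linear relations in the spirit of [15], the second moment and concentration argument of [16], and amplification on expanders in the spirit of [17]. The difficulty is that inputs are real and constraint sets are convex. A controller can therefore average several discrete decisions, at the price of only multiplying the violation probability by their number. The main new ingredient is a rigidity property of such mixtures (Lemma 2).

*Outline:* Section II specifies the network and the information structures. Section III introduces the tube controller and the convex criteria. Section IV states the main results, and Section V gives an example that attains the order $1/r$. The proofs are in the appendix.

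## II. Preliminaries and problem statement

### A. Notations

The Euclidean and spectral norms are denoted by $|\cdot|$, and the Euclidean distance to a set by $\operatorname{dist}$. For a random vector, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For a block matrix, $\|A\|_\infty=\max_i\sum_j|A_{ij}|$. We write $[q]=\{1,\dots,q\}$.

The network is a simple undirected graph with nodes $\mathcal M=[M]$ and edges $\mathcal E$. The set of nodes within $r$ hops of $i$ is $\mathcal B_r(i)$, and $\mathcal N_i=\mathcal B_1(i)$. The set of edges leaving $S\subseteq\mathcal M$ is $\partial S$. A $D$-regular graph is a *$(D,\phi)$-expander* if
$$|\partial S|\ge\phi\min\{|S|,M-|S|\}\quad\forall S\subseteq\mathcal M. \tag{1}$$
For each $D\ge3$ there is $\phi>0$ for which arbitrarily large such graphs exist [18].

### B. Stochastic dynamics and chance constraints

Subsystem $i\in\mathcal M$ obeys
$$x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\qquad y_i(k)=\sum_{j\in\mathcal N_i}C_{ij}x_j(k), \tag{2}$$
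and receives a deterministic or random reference $y_{\mathrm{ref},i}(k)$. Its exogenous data are $\omega_i=(x_i(0),w_i(\cdot),y_{\mathrm{ref},i}(\cdot))$.

**Assumption 1.** The data $\omega_1,\dots,\omega_M$ are mutually independent, and their entries are square integrable.

Dependence over time is unrestricted, so references may change.

**Assumption 2.** There is a gain $K$ with $K_{ij}=0$ for $j\notin\mathcal N_i$ such that $A_K=A+BK$ is Schur stable.

We set
$$\Gamma=\sum_{t\ge0}\|A_K^t\|_\infty,\qquad \alpha=1+\|A\|_\infty+\|B\|_\infty .$$

A chance constraint of subsystem $i$ has the form
$$\mathbb P\big(x_{\mathcal N_i}(k)\in\mathbb X\big)\ge p\quad\text{or}\quad\mathbb P\big(u_i(k)\in\mathbb U\big)\ge p, \tag{3}$$
where $x_{\mathcal N_i}$ stacks the states in $\mathcal N_i$, the sets are polyhedra and $p\in(0,1)$. A subsystem may have finitely many such constraints. All probabilities refer to the closed loop.

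### C. Information structures

The measurement of subsystem $j$ at time $t$ is $(x_j(t),y_{\mathrm{ref},j}(t),u_j(t-1))$. Controllers may share a random seed that is independent of the exogenous data.

**Definition 1.** Let each $u_i(k)$ be a measurable function of the seed and of measurements up to time $k$. The controller is

- *centralized* if all these measurements may be used;
- *$r$-round* if measurements of time $k$ are used only from $\mathcal B_r(i)$, while older ones may come from the whole network;
- *$r$-local* if only measurements from $\mathcal B_r(i)$ are used.

An $r$-local controller can be run with $r$ exchanges between neighbors per sampling interval. Conversely, every algorithm with $r$ such exchanges is an $r$-round controller, whatever its memory, message size and computing power. Our positive results give $r$-local controllers, and our negative results hold for all $r$-round controllers.

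Let $\omega_j^k$ collect $x_j(0)$, the disturbances $w_j(t)$ with $t<k$, and the references $y_{\mathrm{ref},j}(t)$ with $t\le k$. Let $\mathcal F_k$ be generated by the seed and all $\omega_j^k$. Under any controller, $x(k)$ and $u(k)$ are $\mathcal F_k$-measurable.

## III. Tube control with convex criteria

### A. Controller structure

A *plan* is a pair $(z,v)$ of $\mathcal F_k$-adapted processes with the dimensions of $(x,u)$. It need not satisfy the dynamics. Its residual is
$$d_i(0)=z_i(0)-x_i(0),\qquad d_i(k+1)=z_i(k+1)-\sum_jA_{ij}z_j(k)-B_iv_i(k)-w_i(k).$$
We apply the plan through the tube controller
$$u_i(k)=v_i(k)+\sum_{j\in\mathcal N_i}K_{ij}\big(x_j(k)-z_j(k)\big). \tag{4}$$
The error $e=x-z$ equals $e(k)=-\sum_{t=0}^kA_K^{k-t}d(t)$, so
$$\sup_{i,k}\|e_i(k)\|\le\Gamma\sup_{i,k}\|d_i(k)\|. \tag{5}$$
The same bound holds with $\mathbb E|\cdot|$ in place of $\|\cdot\|$.

A plan has *radius* $\rho$ if $z_i(k)$ and $v_i(k)$ are functions of $(\omega_j^k)_{j\in\mathcal B_\rho(i)}$ and possibly of the seed. By (2), past values of $w_j$ can be recovered from measurements in $\mathcal N_j$. Hence (4) is $(\rho+2)$-local for a plan of radius $\rho$.

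### B. Objective functions

**Definition 2.** A *local signal* of subsystem $i$ at time $k$ is a random vector
$$Y=\sum_{j\in\mathcal N_i}F_jx_j(k)+Gu_i(k)+Jy_{\mathrm{ref},i}(k),\qquad \sum_j|F_j|+|G|\le1,$$
where $F_j$, $G$ and $J$ are constant matrices. A *convex criterion* is a real convex functional $\Phi$ on square integrable random vectors such that, for all $Y,Y'$ and every sub-$\sigma$-algebra $\mathcal G$,
$$|\Phi(Y)-\Phi(Y')|\le\|Y-Y'\|,\qquad \Phi(\mathbb E[Y\mid\mathcal G])\le\Phi(Y). \tag{6}$$

Examples are $|\mathbb EY|$, $\|Y\|$, and $\mathbb E\psi(Y)$ for a convex 1-Lipschitz function $\psi$. After scaling, they cover the tracking bias $|\mathbb E(y_i-y_{\mathrm{ref},i})|$ and the square root of an expected local quadratic stage cost.

### C. Chance constraint reformulation

For a scalar $Z$, define
$$\mathrm{CVaR}_p(Z)=\inf_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(Z-t)_+}{1-p}\Big\},\qquad \mathrm{MV}_p(Z)=\mathbb EZ+\sqrt{\frac p{1-p}}\,\|Z-\mathbb EZ\|.$$
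If either is nonpositive, then $\mathbb P(Z\le0)\ge p$, by [3] and by Cantelli's inequality, respectively.

Both become convex criteria when multiplied by $\sqrt{1-p}$. Indeed, each is a supremum of functionals $\mathbb E[WZ]$ with $\|W\|^2\le1/(1-p)$, and the second condition in (6) follows from Jensen's inequality. Since CVaR is monotone, $Y\mapsto\sqrt{1-p}\,\mathrm{CVaR}_p(\max_l[Y-h]_l)$ is also a convex criterion, for any vector $h$.

## IV. Distributed synthesis and its limits

### A. Main result for convex criteria

The superscript $c$ marks quantities under a given centralized controller.

**Theorem 1.** *Let Assumptions 1 and 2 hold on an arbitrary graph. Consider a centralized controller such that, for some $\sigma>0$ and all $i,k$,*
$$\|x_i^c(k)-\mathbb Ex_i^c(k)\|\le\sigma,\qquad\|u_i^c(k)-\mathbb Eu_i^c(k)\|\le\sigma .$$
*For every integer $r\ge3$ there is an $r$-local controller of the form (4), without a seed, such that*
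$$\Phi(Y)\le\Phi(Y^c)+\varepsilon_r,\qquad \varepsilon_r=\frac{4\sigma}{r}\Big(1+\alpha\Gamma\max\{1,\|K\|_\infty\}\Big), \tag{7}$$
*simultaneously for all subsystems, times, local signals $Y$ and convex criteria $\Phi$.*

Thus the communication needed for a given accuracy is independent of $M$ whenever $\sigma$, $\alpha$, $\Gamma$ and $\|K\|_\infty$ are bounded independently of $M$.

**Corollary 1.** *The controller of Theorem 1 has the following properties for all $i,k$.*

1. *Scale $\mathbb X=\{x_{\mathcal N_i}:Hx_{\mathcal N_i}\le h\}$ so that the column blocks satisfy $\sum_j|H_j|\le1$. If*
$$\mathrm{CVaR}_p\big(\max_l[Hx^c_{\mathcal N_i}(k)-h]_l\big)\le-\varepsilon_r/\sqrt{1-p},$$
*then the state constraint in (3) holds. For a single row, $\mathrm{MV}_p$ may replace $\mathrm{CVaR}_p$. The same applies to input constraints.*
2. *Let $|a|=1$. Let $a^\top w_i(k)$ be independent of $\mathcal F_k$, with a density that is bounded by $\bar f$ and nonincreasing on $[0,\infty)$. If $a^\top\big(\sum_jA_{ij}x^c_j(k)+B_iu_i^c(k)\big)\le b$ almost surely, then*
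$$\mathbb P\big(a^\top x_i(k+1)>b\big)\le\mathbb P\big(a^\top x^c_i(k+1)>b\big)+\alpha\bar f\varepsilon_r .$$
3. *For every nonempty closed convex $\mathbb X$ and $\eta>0$,*
$$\mathbb P\big(\operatorname{dist}(x_i(k),\mathbb X)>\eta\big)\le\big(\mathbb E\operatorname{dist}(x^c_i(k),\mathbb X)+\varepsilon_r\big)/\eta .$$

**Remark 1.** Theorem 1 is an existence result about online communication. The offline design uses the whole model and the law of the data. The controller may be time varying and have growing memory.

### B. Main result for chance constraints

By part 3 of Corollary 1, a convex constraint that a centralized controller meets almost surely can be met locally, up to any fixed tolerance, with probability tending to one as $r$ grows. If the centralized controller is allowed an arbitrarily small violation probability, this conclusion can fail entirely.

**Theorem 2.** *Let $D\ge3$, $\phi>0$ and $\delta\in(0,1)$. There are constants $\bar n,k_0,M_0$ and $\eta>0$, depending only on $D,\phi,\delta$, with the following property. On every $(D,\phi)$-expander with $M\ge M_0$ nodes there exist a plant (2) and a nonempty finite family $\mathcal C$ of polyhedral constraints $x_i\in\mathbb X$ such that:*

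1. *The initial state is zero, $A^{k_0}=0$, and the disturbances are zero-mean Gaussian with positive definite covariance, independent over subsystems and i.i.d. in time. The subsystem dimensions, the number of constraints per subsystem, $\|A\|_\infty$ and $\|B\|_\infty$ are at most $\bar n$.*
2. *A centralized static feedback with $|u_i|=1$ achieves*
$$\mathbb P\big(x_i(k)\in\mathbb X\big)\ge1-\delta\qquad\forall(i,\mathbb X)\in\mathcal C,\ k\ge k_0 .$$
3. *Every $r$-round controller with $r\le\frac13\log_DM$ has*
$$\frac1{|\mathcal C|}\sum_{(i,\mathbb X)\in\mathcal C}\mathbb P\big(\operatorname{dist}(x_i(k),\mathbb X)\le\eta\big)\le\delta\qquad\forall k\ge k_0 .$$

These expanders have diameter $O(\log M)$. The number of rounds needed is therefore of the same order as for collecting all measurements at one node. The same plants satisfy the hypotheses of Theorem 1 with $K=0$ and constants independent of $M$.

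**Remark 2.** The constraints in Theorem 2 are joint constraints. The proof gives a very large $\bar n$ and a very small $\eta$, and we have not optimized them.

### C. The role of the graph

Some hypothesis on the graph is needed in Theorem 2. This follows from a standard partition argument, in the spirit of the shifting technique of [19].

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that a random partition of $\mathcal M$ into clusters of diameter at most $r-2$ cuts each edge with probability at most $\vartheta$. Then an $r$-local controller with a seed achieves, for all $i,k$, all nonempty closed $\mathbb X$ and all $\eta>0$,*
$$\mathbb P\big(\operatorname{dist}(x_i(k),\mathbb X)>\eta\big)\le\mathbb P\big(x_i^c(k)\notin\mathbb X\big)+2\Gamma\|A\|_\infty\sigma\vartheta/\eta .$$

On a grid of fixed dimension, randomly shifted cubes give $\vartheta=O(1/r)$.

## V. Example

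We show that the order $1/r$ in (7) cannot be improved on any graph that has two nodes at distance $r+1$. Let $i_0,\dots,i_{r+1}$ be a shortest path between them. Take $x_i\in\mathbb R^3$, $x(0)=0$ and
$$x_i(k+1)=\begin{bmatrix}0&0&0\\1&0&0\\0&0&0\end{bmatrix}x_i(k)+\begin{bmatrix}0\\0\\1\end{bmatrix}u_i(k)+\begin{bmatrix}\nu_i(k)\\0\\0\end{bmatrix},$$
with independent standard normal $\nu_i(k)$. At a time $k\ge2$, consider the $r+2$ local signals
$$Y_0=\tfrac12\big([x_{i_0}]_2-[x_{i_0}]_3\big),\qquad Y_m=\tfrac12\big([x_{i_{m-1}}]_3-[x_{i_m}]_3\big),\quad m=1,\dots,r+1 .$$
All of them vanish under the centralized feedback $u_i=[x_{i_0}]_1$. With $K=0$ we have $\sigma=\sqrt3$, $\alpha=3$ and $\Gamma=2$, so $\varepsilon_r=28\sqrt3/r$.

Under any controller, $2\sum_mY_m=\nu_{i_0}(k-2)-u_{i_{r+1}}(k-1)$. For an $r$-round controller the two terms on the right are independent, so their difference has norm at least one. Hence
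$$\max_m\|Y_m\|\ge\frac1{2r+4}.$$
Equality holds for $u_{i_m}=\frac{r+1-m}{r+2}[x_{i_0}]_1$.

### Conclusion

With independent subsystem data, bounded variances and a structured stabilizing feedback, local convex criteria can be met with $r$-hop information at a loss of order $1/r$ on every graph. For joint chance constraints on expanders, limited communication can lower the attainable probability from $1-\delta$ to $\delta$. Convex constraint tightening therefore has a justification beyond tractability: unlike the exact constraint, it can be met with local information on every graph, given a margin of order $1/r$. We have not determined exactly which graph families between grids and expanders allow chance constraints to be localized.

## Appendix

### A. Auxiliary lemmas for chance constraints on expanders

We use the bounded differences inequality [20]. If a function $F$ of $n$ independent variables changes by at most $c$ when one variable changes, then each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $\exp(-2t^2/(nc^2))$.

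Orient the edges arbitrarily and let $\mathcal V$ be a finite set. A *relation* on the edge $e=(i,j)$ is a set $\mathcal R_e\subseteq[q]\times[q]\times\mathcal V$. A *list system* $\Lambda$ assigns a set of labels $\Lambda_i\subseteq[q]$ to each node. We write
$$\mathcal R_e(\Lambda)=\mathcal R_e\cap(\Lambda_i\times\Lambda_j\times\mathcal V).$$

**Lemma 1.** *Fix $D$, $L$, $\mathcal V$ and $\gamma>0$. For all sufficiently large $q$, every $D$-regular graph and every random vector $(v_e)\in\mathcal V^{\mathcal E}$ admit deterministic relations with the following properties.*

*(a) Every list system with all $|\Lambda_i|\le L$ satisfies*
$$\sum_e|\mathcal R_e(\Lambda)|\le\frac D2\sum_i|\Lambda_i|+\gamma M. \tag{8}$$

*(b) The minimum $F$, over labelings $a\in[q]^M$, of the number of edges $e=(i,j)$ with $(a_i,a_j,v_e)\notin\mathcal R_e$ satisfies $\mathbb EF\le\gamma M$.*

*Proof.* Fix $W\ge1$ with $\sqrt{D/(4W)}\le\gamma/3$. For $q>W$, put each triple into each relation independently with probability $\theta=(W/q)^{2/D}$.

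For (a), fix the list sizes, with sum $n\le LM$. There are at most $(L+1)^M$ choices of sizes, and at most $q^n$ list systems for each choice. A list system contains at most $L^2|\mathcal V|DM/2$ candidate triples. It therefore violates (8) with probability at most $2^{L^2|\mathcal V|DM/2}\theta^{Dn/2+\gamma M}$. Since $q^n\theta^{Dn/2}=W^n$, property (a) fails with probability at most
$$\big[(L+1)\,2^{L^2|\mathcal V|D/2}\,W^L\theta^\gamma\big]^M .$$
For large $q$ this is at most $1/3$, uniformly in $M$.

For (b), fix $(v_e)$ and let $X$ count the labelings that satisfy all edges. Let $S$ be the set of nodes where two independent uniform labelings agree. It spans $e(S)\le D|S|/2$ edges, so
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,\theta^{-e(S)}\le\mathbb E(q/W)^{|S|}\le(1+1/W)^M .$$
By the Cauchy–Schwarz inequality, $\mathbb P(F=0)\ge e^{-M/W}$. Changing one relation changes $F$ by at most one, so also $\mathbb P(F=0)\le\exp(-4(\mathbb EF)^2/(DM))$. Hence $\mathbb EF\le M\sqrt{D/(4W)}\le\gamma M/3$.

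Averaging over $(v_e)$ and applying Markov's inequality shows that (b) fails with probability at most $1/3$. Some choice of relations thus has both properties. ∎

A list system is *closed off* $Z\subseteq\mathcal M$ if the following holds on every edge $e=(i,j)$ with $i,j\notin Z$: each label of $\Lambda_i$ is the first entry of a triple in $\mathcal R_e(\Lambda)$, and each label of $\Lambda_j$ is the second entry of such a triple. If $\Lambda$ and $\Lambda'$ are closed off $Z$ and $Z'$, then their nodewise union is closed off $Z\cup Z'$.

**Lemma 2.** *Let relations on a $(D,\phi)$-expander have property (a) of Lemma 1. Let $\beta\in(0,1)$ and an integer $L_0\ge1$ satisfy*
$$\big(2+12D(L_0+1)\big)\gamma\le\phi\beta/10 . \tag{9}$$
*Suppose that $\Lambda$ is closed off a set $Z$ with $|Z|\le6\gamma M$, that $|\Lambda_i|\le L$ outside $Z$, and that at least $\beta M$ lists have at most $2L_0$ elements. Then all but at most $\beta M/10$ lists have the same size.*

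Condition (9) does not involve $L$. This will allow us to choose $L$ after $\gamma$.

*Proof.* Since $\phi\le D$, (9) gives $\gamma\le\beta/240$. Among all sets $S\supseteq Z$ with $|S|\le(1-\beta/2)M$, choose $\hat Z$ with the smallest $|\partial S|$. The set $Z$ is a candidate, so $|\partial\hat Z|\le6D\gamma M$. The complement of $\hat Z$ has at least $\beta M/2$ nodes. By (1) and (9),
$$|\hat Z|\le6D\gamma M/\phi\le\beta M/10 .$$

Put $U=\mathcal M\setminus\hat Z$. For $s\ge1$, put $U_s=\{i\in U:|\Lambda_i|\ge s\}$ and $S_s=U_s\cup\hat Z$. On an edge inside $U$, closedness gives $|\mathcal R_e(\Lambda)|\ge\max\{|\Lambda_i|,|\Lambda_j|\}$. Apply (8) after emptying the lists on $\hat Z$. If $n_s$ is the number of edges inside $U$ that meet $U_s$, we obtain
$$\sum_{s\ge1}\big(2n_s-D|U_s|\big)\le2\gamma M .$$
The term $2n_s-D|U_s|$ is the number of edges from $U_s$ to $U\setminus U_s$ minus the number from $U_s$ to $\hat Z$. It therefore equals $|\partial S_s|-|\partial\hat Z|$.

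For $s>2L_0$, the complement of $S_s$ has at least $\beta M-|\hat Z|\ge\beta M/2$ nodes. These terms are nonnegative by the choice of $\hat Z$. Dropping those with $s>2L_0+1$ gives
$$\sum_{s=1}^{2L_0+1}|\partial S_s|\le\big(2+6D(2L_0+1)\big)\gamma M .$$

Discard $\hat Z$ and, for each $s\le2L_0+1$, the smaller of $S_s$ and its complement. By (1) and (9), at most $\beta M/10$ nodes are discarded. For $s=2L_0+1$ the discarded set is $S_s$, since its complement is too large. The remaining nodes thus have lists of size at most $2L_0$ and belong to the same sets $U_s$. Their lists have equal size. ∎

### B. Proof of Theorem 1

We first construct a local plan that meets one weighted average of the requirements. We then pass to a plan that meets all of them, and finally close the loop. Set
$$n=\lfloor(r-1)/2\rfloor,\qquad \mu=\frac{2\sigma}{n+1}\le\frac{4\sigma}r .$$

*Requirements.* Write a plan as $\zeta=(\zeta_b)$, with one block $b$ for each $z_j(k)$ and each $v_j(k)$. Let $\zeta^c=(x^c,u^c)$. Let $\mathcal K$ be the set of plans with $\|\zeta_b-\mathbb E\zeta_b^c\|\le\sigma$ for all $b$. Let $\mathcal K_n\subseteq\mathcal K$ consist of the plans that have radius $2n-1$ and do not use the seed.

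A *requirement* $s$ at node $i(s)$ is a function
$$f_s(\zeta)=\Phi_s(Y_s(\zeta))-\Phi_s(Y_s(\zeta^c)),\qquad Y_s(\zeta)=\sum_bL_{sb}\zeta_b+\xi_s .$$
Here $\Phi_s$ is a convex criterion and $\xi_s$ is a square integrable function of $\omega_{i(s)}$. The sum runs over finitely many blocks at nodes of $\mathcal N_{i(s)}$, with $\sum_b|L_{sb}|\le1$.

Each pair of a local signal and a convex criterion defines a requirement. So does $\|d_i(k)\|/\alpha$, because $\zeta^c$ has zero residual.

*One weighted average.* Fix finitely many requirements and weights $\lambda_s\ge0$ with sum one. We show that
$$\sum_s\lambda_sf_s(\zeta)\le\mu\quad\text{for some }\zeta\in\mathcal K_n. \tag{10}$$

The Moreau envelope
$$\Phi^\mu_s(Y)=\min_{Y'}\Big\{\Phi_s(Y')+\frac1{2\mu}\|Y-Y'\|^2\Big\}$$
is convex and satisfies $\Phi_s-\mu/2\le\Phi_s^\mu\le\Phi_s$. Its gradient is $(Y-Y^*)/\mu$, where $Y^*$ is the unique minimizer, and is $1/\mu$-Lipschitz. By (6), $\mathbb E[Y^*\mid Y]$ is also a minimizer. Hence the random vector $\nabla\Phi_s^\mu(Y)$ is a measurable function of $Y$.

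Let $c_b=\sum_s\lambda_s|L_{sb}|$, so that $\sum_bc_b\le1$. Fix the blocks with $c_b=0$ at $\mathbb E\zeta_b^c$. On the remaining adapted blocks use the Hilbert norm $\|\zeta\|_c^2=\sum_bc_b\|\zeta_b\|^2$. By the Cauchy–Schwarz inequality,
$$\sum_s\lambda_s\Big\|\sum_bL_{sb}\zeta_b\Big\|^2\le\sum_s\lambda_s\sum_b|L_{sb}|\,\|\zeta_b\|^2=\|\zeta\|_c^2 .$$
Thus $\Psi(\zeta)=\sum_s\lambda_s\Phi_s^\mu(Y_s(\zeta))$ has a $1/\mu$-Lipschitz gradient in this norm. For a block $b$ of time $k$, the gradient is
$$[\nabla\Psi(\zeta)]_b=\frac1{c_b}\sum_s\lambda_sL_{sb}^\top\,\mathbb E\big[\nabla\Phi_s^\mu(Y_s(\zeta))\mid\mathcal F_k\big]. \tag{11}$$

We use the accelerated projected gradient method. For a convex function with $1/\mu$-Lipschitz gradient on a closed convex set, its error after $n$ steps is at most $2R^2/(\mu(n+1)^2)$, where $R$ is the distance from the starting point to a minimizer [13, Theorem 4.4]. The proof of this bound holds in any real Hilbert space.

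Run the method on $\mathcal K$, starting from $\mathbb E\zeta^c$. A minimizer exists by weak compactness, and $R\le\sigma$. Since $\zeta^c\in\mathcal K$, the iterate $\zeta^n$ satisfies
$$\sum_s\lambda_sf_s(\zeta^n)\le\frac\mu2+\frac{2\sigma^2}{\mu(n+1)^2}=\mu .$$

It remains to bound the radius of $\zeta^n$. By Assumption 1, conditioning a function of $(\omega_j)_{j\in S}$ on $\mathcal F_k$ gives a function of $(\omega_j^k)_{j\in S}$. Hence (11) has radius $1$ at the deterministic starting point, and radius $\rho+2$ at a seedless plan of radius $\rho$. It does not use the seed.

The other operations are linear combinations with deterministic coefficients and the projection onto $\mathcal K$. The projection multiplies each $\zeta_b-\mathbb E\zeta_b^c$ by a deterministic number. Neither operation increases the radius. Therefore $\zeta^n\in\mathcal K_n$, which proves (10).

*All requirements at once.* The set $\mathcal K_n$ is a product of closed balls in Hilbert spaces. It is convex, and compact in the product of the weak topologies. Each $f_s$ is convex, norm continuous and depends on finitely many blocks, so it is lower semicontinuous in this topology.

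For finitely many requirements, the minimax theorem [21] and (10) give
$$\min_{\zeta\in\mathcal K_n}\max_sf_s(\zeta)=\sup_\lambda\min_{\zeta\in\mathcal K_n}\sum_s\lambda_sf_s(\zeta)\le\mu .$$
The closed sets $\{f_s\le\mu\}$ thus have the finite intersection property. By compactness, one plan $\zeta\in\mathcal K_n$ satisfies $f_s(\zeta)\le\mu$ for every requirement.

*Closed loop.* Apply this plan through (4). The controller is $r$-local because $2n+1\le r$. The residuals satisfy $\|d_i(k)\|\le\alpha\mu$, so $\|e_i(k)\|\le\alpha\Gamma\mu$ by (5).

A closed-loop local signal differs from its planned value by $\sum_jF_je_j(k)+G[Ke(k)]_i$. This has norm at most $\alpha\Gamma\mu\max\{1,\|K\|_\infty\}$. The Lipschitz property in (6) and $f_s(\zeta)\le\mu$ now give (7). ∎

### C. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Part 1 follows from (7) and Section III-C. Part 3 follows from (7) with $\Phi(Y)=\mathbb E\operatorname{dist}(Y,\mathbb X)$ and Markov's inequality.

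For part 2, let $\chi(t)=\mathbb P(t+a^\top w_i(k)>b)$. This function is $\bar f$-Lipschitz, and it is convex on $(-\infty,b]$. Continue it beyond $b$ with slope $\bar f$ to obtain a convex $\bar f$-Lipschitz function $\psi\ge\chi$.

Put $Z=a^\top(\sum_jA_{ij}x_j(k)+B_iu_i(k))$. Then $Z/\alpha$ is a local signal, and the violation probability is $\mathbb E\chi(Z)$. Since $Z^c\le b$, (7) gives
$$\mathbb E\chi(Z)\le\mathbb E\psi(Z)\le\mathbb E\psi(Z^c)+\alpha\bar f\varepsilon_r=\mathbb E\chi(Z^c)+\alpha\bar f\varepsilon_r .\qquad\blacksquare$$

*Proposition 1.* Draw the partition from the seed. Each cluster simulates the whole centralized closed loop. It uses the true data of its own nodes and independent copies, drawn from the seed, for all other nodes. Given the partition, each simulation has the centralized law by Assumption 1.

Let $(z_i,v_i)$ be the values at node $i$ in the simulation of its own cluster. This plan has radius $r-2$, and $d(0)=0$. The residual $d_i(k+1)$ is a sum over the neighbors $j$ in other clusters. Each term is $A_{ij}$ times the difference of two simulated values of $x_j(k)$, and this difference has conditional mean norm at most $2\sigma$.

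Hence $\mathbb E|d_i(k)|\le2\|A\|_\infty\sigma\vartheta$. The claim follows from (5) and Markov's inequality. ∎

### D. Proof of Theorem 2

We construct a static problem, solve it centrally, and show that local rules fail on it. The last step realizes it by a linear plant.

*Constants.* Make the following choices in order. They depend only on $D,\phi,\delta$.

1. Let $\beta=\delta/8$, $L_0=\lceil(2/\beta)\ln(1/\beta)\rceil$, $N=2L_0+2$ and $\kappa=1/(24\sqrt N)$. Choose $\gamma>0$ satisfying (9).
2. Choose $\ell$ such that the $\ell$-neighborhood of any set of at least $\beta M$ nodes misses at most $\gamma M$ nodes. This is possible because, by (1), one step adds at least $(\phi/D)\min\{|S|,M-|S|\}$ nodes to a set $S$.
3. Let $\Delta=D^{\ell+2}$, which bounds $|\mathcal B_{\ell+1}(i)|$, and let $L_1=\Delta L_0$.
4. Choose a finite $\mathcal V\subset\mathbb R^N$ such that a standard normal vector is within $\kappa$ of $\mathcal V$ in the maximum norm with probability at least $1-\beta/(D\Delta)$.
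5. Choose $q\ge2\Delta/\beta$ large enough for Lemma 1, with $L=2L_1$ and with $\min\{\gamma,\beta/(2\Delta)\}$ in place of $\gamma$.
6. Let $m_0=\lceil L_1/\gamma\rceil$ and
$$\tau_m=\frac{\kappa\,(4L_1)^{-m-1}}{1+\operatorname{diam}\mathcal V}\quad(0\le m\le m_0),\qquad\bar\eta=\frac{\tau_{m_0}}{6q},\qquad\eta=\frac{\bar\eta}3 .$$

*The static problem.* Each edge carries an independent standard normal vector $g_e\in\mathbb R^N$, located at its first endpoint. Each node chooses $u_i\in\mathbb R^q$. Let $v_e$ be a point of $\mathcal V$ nearest to $g_e$ in the maximum norm, and fix relations from Lemma 1. With $\mathbf 1_a$ the $a$-th unit vector, define the polytope
$$\mathbb Q_e=\operatorname{conv}\big\{(\mathbf 1_a,\mathbf 1_b,v+\xi):(a,b,v)\in\mathcal R_e,\ \xi\in[-\kappa,\kappa]^N\big\}.$$

Node $i$ has one *test* for each pair of tuples $T\in[q]^{\lfloor\beta q\rfloor}$ and $T'\in[q]^{\lfloor\beta q/\Delta\rfloor}$. The test is the polyhedron defined by

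- $(u_j,u_{j'},g_e)\in\mathbb Q_e$ for every edge $e=(j,j')$ that meets $\mathcal B_\ell(i)$;
- $[u_i]_a\le0$ for every entry $a$ of $T$;
- $[u_j]_a\le0$ for every entry $a$ of $T'$ and every $j\in\mathcal B_\ell(i)$.

A test is *nearly passed* if its variables are within $\bar\eta$ of this polyhedron in the maximum norm.

*The centralized rule.* Choose a labeling that attains the minimum in Lemma 1(b), and put $u_i=\mathbf 1_{a_i}$. The expected number of edges that violate $\mathbb Q_e$ is at most
$$\frac{\beta M}{2\Delta}+\frac{DM}2\cdot\frac\beta{D\Delta}=\frac{\beta M}\Delta .$$
Each such edge affects the tests of at most $\Delta$ nodes. At every node, the second and third conditions each fail for at most a fraction $\beta$ of the tests. The expected fraction of failed tests is therefore at most $3\beta$.

**Claim.** *Let $M$ be sufficiently large and $r\le\frac13\log_DM$. If each $u_i$ is a measurable function of the vectors $g_e$ located in $\mathcal B_r(i)$, then the expected fraction of nearly passed tests is at most $3\beta$.*

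Suppose that some rule exceeds $3\beta$. The next three steps derive a contradiction.

*From inputs to lists.* Call $\{a:[u_i]_a>\bar\eta\}$ the *support* of node $i$. Call a node *$m$-ambiguous* if its support has at most $L_1$ elements and some entry of $u_i$ lies in $[\tau_{m+1},\tau_m)$. A node is $m$-ambiguous for at most $L_1$ values of $m<m_0$. We can thus fix $m<m_0$ for which the expected number of $m$-ambiguous nodes is at most $\gamma M$. Define
$$\Lambda_i(g)=\{a:[u_i]_a\ge\tau_m\},$$
which is contained in the support.

Call $g$ *regular* if at least a fraction $2\beta$ of all tests is nearly passed and at most $2\gamma M$ nodes are $m$-ambiguous. Changing one $g_e$ affects the inputs and tests of at most $D^{r+\ell+2}\le\Delta M^{1/3}$ nodes. By the bounded differences inequality,
$$\mathbb P(g\text{ is not regular})\le2\exp(-cM^{1/3}), \tag{12}$$
where $c>0$ depends only on $D,\phi,\delta$.

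Let $g$ be regular. The set $I$ of nodes that nearly pass at least a fraction $\beta$ of their tests has $|I|\ge\beta M$. If $i\in I$ has a support of size $s$, then $(1-s/q)^{\lfloor\beta q\rfloor}\ge\beta$, which gives $s\le L_0$. The same argument with $T'$ bounds every support in $\mathcal B_\ell(i)$ by $L_1$.

Let $Z(g)$ consist of the $m$-ambiguous nodes and the nodes at distance more than $\ell$ from $I$. Then $|Z(g)|\le3\gamma M$. Consider an edge $e=(i,j)$ with both ends outside $Z(g)$. It occurs in a nearly passed test. Hence there is a probability distribution $\pi$ on $\mathcal R_e$ whose label marginals are entrywise within $\bar\eta$ of $u_i$ and $u_j$, and whose mean third component is within $\kappa+\bar\eta$ of $g_e$ in the maximum norm.

Take $a\in\Lambda_i$. Triples with first entry $a$ have mass at least $\tau_m-\bar\eta$. Triples whose second entry is outside the support of $j$ have mass at most $2q\bar\eta$. Since $3q\bar\eta\le\tau_m/2$, some pair $(a,b)$ has mass at least $\tau_m/(2L_1)=2\tau_{m+1}$. Then $[u_j]_b\ge\tau_{m+1}$, and $b\in\Lambda_j$ because $j$ is not $m$-ambiguous. The same argument applies from $j$ to $i$. Thus $\Lambda(g)$ is closed off $Z(g)$.

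Moreover, the mass of $\pi$ outside $\mathcal R_e(\Lambda(g))$ is at most $2(L_1\tau_0+2q\bar\eta)\le4L_1\tau_0<1$. Conditioning $\pi$ on $\mathcal R_e(\Lambda(g))$ moves the mean third component by at most $4L_1\tau_0\operatorname{diam}\mathcal V\le\kappa$. On every edge with both ends outside $Z(g)$ we therefore have
$$\operatorname{dist}\Big(g_e,\ \operatorname{conv}\{v:(a,b,v)\in\mathcal R_e(\Lambda(g))\}\Big)\le3\kappa\sqrt N=\tfrac18 . \tag{13}$$

*The lists cannot follow the noise.* Let $g'$ be an independent copy of $g$. Replace the vectors $g_e$ by $g'_e$ one edge at a time, to obtain $g=g^0,g^1,\dots,g^{|\mathcal E|}=g'$. Each $g^t$ has the law of $g$. By (12), for large $M$ all of them are regular with probability greater than $1/2$. We work on this event.

By Lemma 2, all but $\beta M/10$ of the lists $\Lambda_i(g^t)$ have a common size. This size is at most $L_0$, because at least $\beta M$ lists are that small.

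The union $\Lambda(g^0)\cup\Lambda(g^t)$ is closed off a set of at most $6\gamma M$ nodes, and its lists have size at most $2L_1$ outside that set. All but $\beta M/5$ of its lists have size at most $2L_0$. Lemma 2 applies again, so all but $\beta M/10$ lists of the union have a common size $s_t$.

The unions for $t$ and $t+1$ differ at no more than $\Delta M^{1/3}$ nodes. For large $M$, some node is unchanged and has the common size in both unions. Hence $s_{t+1}=s_t$, and so $s_{|\mathcal E|}=s_0\le L_0$. Outside a set of at most $\beta M/5$ nodes, it follows that
$$\Lambda_i(g')\subseteq\Lambda_i(g)\quad\text{and}\quad|\Lambda_i(g)|\le L_0 . \tag{14}$$

*Contradiction.* Let $\bar\Lambda$ be $\Lambda(g)$ with all lists longer than $L_0$ emptied. It depends only on $g$. By (8), $\sum_e|\mathcal R_e(\bar\Lambda)|\le(L_0+1)|\mathcal E|$. At least half of the edges therefore have $|\mathcal R_e(\bar\Lambda)|\le N$. Call these edges *light*. On a light edge, the third components of $\mathcal R_e(\bar\Lambda)$ lie in an affine hyperplane $\mathbb H_e\subset\mathbb R^N$ determined by $g$.

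At most $D(\beta/5+3\gamma)M\le|\mathcal E|/4$ edges meet $Z(g')$ or a node where (14) fails. On every other light edge, (13) for $g'$ and (14) give $\operatorname{dist}(g'_e,\mathbb H_e)\le1/8$. So, with probability greater than $1/2$, this inequality holds on at least $|\mathcal E|/4$ light edges.

Given $g$, however, $g'_e$ is standard normal. The inequality then has probability at most $1/(4\sqrt{2\pi})<1/8$ on each light edge. By Markov's inequality, it holds on at least $|\mathcal E|/4$ light edges with probability at most $1/2$. This contradiction proves the claim.

*Realization as a plant.* Give subsystem $i$ the state $x_i=(g_i,s_i^0,\dots,s_i^{\ell+1})$, where $g_i$ stacks the edge vectors located at $i$. Let $x(0)=0$ and
$$\begin{aligned}
g_i(k+1)&=w_i^g(k),\\
s_i^0(k+1)&=\big(u_i(k),g_i(k)\big)+w_i^0(k),\\
s_i^{t+1}(k+1)&=\big(s_j^t(k)\big)_{j\in\mathcal N_i}+w_i^{t+1}(k),\qquad 0\le t\le\ell .
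\end{aligned}$$
All noise entries are independent, zero-mean and Gaussian. Those of $w_i^g$ have variance one, and the others have a small positive variance. The references are zero. With $k_0=\ell+3$, part 1 of the theorem holds for a suitable $\bar n$.

For $k\ge1$, the state $s_i^{\ell+1}(k+\ell+2)$ contains a copy of $(u_j(k),g_j(k))$ for every $j\in\mathcal B_{\ell+1}(i)$. Fix one copy of each. Choose the small variance so that, at each node, all copying errors are at most $\eta$ with probability at least $1-\beta$. Each test defines a polyhedral constraint on $x_i$: the copies must lie within $\eta$ of the test polyhedron in the maximum norm.

Apply the centralized rule to $g(k)$ at every time. For $k\ge k_0$, the violation probability averaged over all constraints is at most $3\beta+\beta=\delta/2$. The individual probabilities do not depend on $k\ge k_0$. Let $\mathcal C$ consist of the constraints whose violation probability is at most $\delta$. By Markov's inequality, $\mathcal C$ contains at least half of all constraints. This proves part 2.

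Finally, take an $r$-round controller and a time $k\ge1$. Condition on the seed and on all disturbances up to time $k-1$ except $w^g(k-1)$. Each $u_i(k)$ is then a function of the vectors $g_e(k)$ located in $\mathcal B_r(i)$, so the claim applies.

If $x_i(k+\ell+2)$ is within $\eta$ of a constraint and the copying errors are at most $\eta$, then the corresponding test is nearly passed, because $3\eta=\bar\eta$. Averaged over all constraints, the probability of being within $\eta$ is thus at most $3\beta+\beta=\delta/2$. Restricting the average to $\mathcal C$ at most doubles it. This proves part 3. ∎
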